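# Benign overfitting in leaky ReLU networks with input dimension independent of the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees of benign overfitting for margin maximizing two-layer networks require the input dimension $d$ to grow with the sample size $n$, at best as $d=\Omega(n)$. We show that no such growth is needed. Consider two clusters with spherical noise and labels flipped at any fixed rate below one half. For every $\epsilon>0$ there is a constant $L$ such that, whenever $d\ge L$ and $n\ge d^L$, with probability $1-\epsilon$ every sufficiently wide leaky ReLU network of nearly maximal margin has test error at most $\epsilon$. There is no upper bound on $n$, which may tend to infinity with $d$ fixed. We also determine the maximal margin up to a factor $1+o(1)$. The proof combines a sharp construction of interpolating networks with a uniform generalization bound that needs no Gaussian model for the features.

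## 1 Introduction

A neural network can fit corrupted labels exactly and still classify new points well. For shallow networks, this *benign overfitting* has mostly been established when the dimension is large compared with the sample size. Early results needed $d=\Omega(n^2\log n)$. Karhadkar et al. (2024) reduced the requirement to $d=\Omega(n)$ by showing that approximate margin maximization suffices. Their training data are still linearly separable, and they ask what happens in lower dimension.

At the opposite extreme, univariate networks overfit in a *tempered* way, with error bounded away from zero (Kornowski et al., 2023). The experiments of that paper show the error falling as the dimension rises. Does the dimension have to be large *relative to $n$*, or merely large?

We prove that, for margin maximizing networks, a large constant dimension is enough. A dimension depending only on the target error, the noise rate and the leaky parameter works for all large sample sizes.

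### 1.1 Summary of contributions

- Theorem 3.1 shows that every network of nearly maximal margin has small test error once $d\ge L$ and $n\ge d^L$. Thus overfitting is benign when $d\to\infty$ arbitrarily slowly with $n$.
- Theorem 3.2 gives the minimal norm of an interpolating network, including its leading constant, throughout this range.
- Corollary 3.3 shows that "nearly maximal" cannot be weakened to "within an arbitrary constant factor".

### 1.2 Related work

Frei et al. (2022, 2023), George et al. (2023) and Kornowski et al. (2023) prove benign overfitting for shallow networks on nearly orthogonal data. We follow the architecture and the signal-plus-noise model of Karhadkar et al. (2024), as well as their strategy of comparing an interpolant with an explicit one of small norm. Mallinar et al. (2022) introduced tempered overfitting, and Joshi et al. (2024) analyze it for univariate regression.

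For $n\gg d$, benign overfitting is known in the kernel regime at suitable polynomial scalings (Ghorbani et al., 2021; Montanari and Zhong, 2022). Haas et al. (2023) obtain it in fixed dimension, also in the kernel regime, by modifying the activation. Here the activation is unchanged and the neurons adapt freely to the labels.

Pairing a sharp norm estimate with a sharp uniform bound is the method of Koehler et al. (2021). Wang et al. (2022) use it for minimum $\ell_1$-norm interpolation, the linear problem closest to ours. Both rely on Gaussian features. See Barzilai and Shamir (2026) and Kur and Bizeul (2026) for recent work on linear interpolation with general norms. Bubeck et al. (2020) determine the total weight needed for memorization up to logarithmic factors in high dimension. To our knowledge, no earlier work proves benign overfitting for margin maximizing networks with superpolynomially many samples.

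## 2 Preliminaries

We write $P$ for the population average, $P_n$ for the training average, $\|\cdot\|_q$ for the $L^q(P)$ norm, and $[x]_B$ for $x$ clipped to $[-B,B]$. The parameters $p$ and $\alpha$ below are fixed.

### 2.1 Data model

**Definition 2.1.** Let $v\in\mathbb R^{d+1}$ be a unit vector, identify $v^\perp$ with $\mathbb R^d$, and let $\gamma\in[1/d,1)$ and $p\in(0,1/2)$. Independently draw $y$ uniformly from $\{\pm1\}$, $z$ uniformly from $\mathbb S^{d-1}$, and $\beta\in\{\pm1\}$ with $\mathbb P(\beta=-1)=p$. Set
$$x=y\big(\sqrt\gamma\,v+\sqrt{1-\gamma}\,z\big),\qquad \hat y=\beta y .$$
The training set consists of $n$ independent copies of $(x,\hat y)$. The test error of $f$ is $\mathbb P(yf(x)\le0)$.

The variables $z,\beta,\hat y$ are independent. Put $a_*=1-2p$ and $\nu=\sqrt{1-a_*^2}$.

### 2.2 Architecture

For $\alpha\in[0,1)$ let $\sigma(u)=\max(u,\alpha u)$ and
$$f(W,x)=\sum_{j=1}^{2m}(-1)^j\sigma(\langle w_j,x\rangle),\qquad N(W)=\tfrac{1-\alpha}{2}\sqrt{2m(1-\gamma)}\,\|W\|_F .$$
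For $\theta=(w,b)\in\mathbb S^{d-1}\times[-1,1]$ let $\phi_\theta(z)=|w\cdot z-b|$. Let $\mathcal E(N)$ consist of the sums of an affine function and a combination $\sum_jc_j\phi_{\theta_j}$ with $\sum_j|c_j|\le N$. Since $\sigma(u)=\frac{1+\alpha}2u+\frac{1-\alpha}2|u|$, Cauchy–Schwarz gives
$$f(W,x)=y\,a(z)+e(z),\qquad a\text{ affine},\quad e\in\mathcal E(N(W)).\tag{1}$$

### 2.3 Approximate margin maximization

We say that $W$ *interpolates* if $\hat y_if(W,x_i)\ge1$ for all $i$, that is,
$$\beta_ia(z_i)+\hat y_ie(z_i)\ge1\quad\text{for all }i.\tag{2}$$
Let $W^*$ be an interpolant of least Frobenius norm. An interpolant is *margin maximizing with factor $M$* if $\|W\|_F\le M\|W^*\|_F$. The benchmark is the best network, because in our regime the data are not linearly separable.

## 3 Main results

**Theorem 3.1.** For every $\epsilon>0$ there are $L$ and $M>1$, depending only on $\epsilon,p,\alpha$, with the following property. Suppose
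$$d\ge L,\qquad n\ge d^L,\qquad m\ge Ln .$$
Then, with probability at least $1-\epsilon$, interpolants exist and every network that is margin maximizing with factor $M$ has test error at most $\epsilon$.

In particular, for sufficiently wide maximum margin networks,
$$\lim_{d\to\infty}\ \limsup_{n\to\infty}\ \mathbb E[\text{test error}]=0 .$$
The theorem also covers global minimizers of the logistic loss with sufficiently small weight decay, since their normalized margin tends to the maximum (Wei et al., 2019).

Let $D(k)$ be the dimension of the space of polynomials of degree less than $k$ on $\mathbb S^{d-1}$. Define $\ell$ by $D(\ell)\le n<D(\ell+1)$. Let $\tau$ be the $L^2$ distance from the function $|w\cdot z|$, with $w$ a unit vector, to the polynomials of degree less than $\ell$. Set
$$\ell_0=\min(\ell,d),\qquad t^2=d\log\ell_0+2\log\ell,\qquad N_0=\frac{\nu\sqrt n}{\tau\,t}.$$
All asymptotic statements refer to an arbitrary sequence with
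$$d\to\infty,\qquad \log n/\log d\to\infty,\qquad m/n\to\infty.\tag{3}$$

**Theorem 3.2.** Under (3), $N(W^*)/N_0\to1$ in probability.

**Corollary 3.3.** Under (3), for every $M>1/\nu$, with probability tending to one some network that is margin maximizing with factor $M$ has test error at least $1/2$.

## 4 Margin maximization and generalization: insight from sparse linear models

**1. Remove the low degrees.** Polynomials of degree slightly below $\ell$ have $o(n)$ parameters and cannot fit noise. The remaining part of a neuron has norm at most about $\tau$.

**2. Count the neurons.** About $ne^{t^2/2}$ of these remainders can be distinguished from one another. Margin maximization therefore resembles $\ell_1$ interpolation with a dictionary of redundancy $e^{t^2/2}$. The redundancy diverges under (3), however large $n$ is.

**3. Construct an interpolant.** We average the neurons whose correlation with the label noise is about $t$ standard deviations. This fits the labels with total weight about $N_0$.

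**4. Show that test error costs norm.** We encode a network by a random sample of its neurons and study a Gibbs measure on the encodings. If a network of weight near $N_0$ had appreciable test error, adding fresh data would push the free energy above its upper bound.

The next two propositions are proved in Appendices B and C. Both also allow $p=1/2$, except in part (b).

**Proposition 4.1.** Under (3), there is almost surely an interpolant $W$, with $\mathbb E N(W)\le(1+o(1))N_0$, whose affine part in (1) is $a\equiv a_*$.

**Proposition 4.2.** For every $\epsilon\in(0,1/2)$ there is $\eta_0=\eta_0(\epsilon,p)>0$ such that, under (3), the following hold with probability tending to one.

(a) No pair $(a,e)$ with $a$ affine and $e\in\mathcal E((1-\epsilon)N_0)$ satisfies (2).

(b) Every such pair with $e\in\mathcal E((1+\eta_0)N_0)$ that satisfies (2) has $P(a\le|e|)\le\epsilon$.

### 4.1 From the propositions to the main results

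An upper bound in expectation and a matching lower bound in probability give Theorem 3.2.

A test point can be misclassified only where $a\le|e|$. Hence the conclusion of Theorem 3.1, with $M=1+\eta_0/2$, holds with probability tending to one along every sequence (3). If no suitable $L$ existed, counterexamples for $L=1,2,\dots$ would form such a sequence. This proves Theorem 3.1.

For Corollary 3.3, note that the law of $(z_i,\hat y_i)_i$ does not depend on $p$. The case $p=1/2$ of the propositions therefore gives an interpolant with $a\equiv0$ and $N(W)=(1+o(1))N_0/\nu$ in probability. This network is even in $x$, so its error is at least $1/2$. ∎

## 5 Conclusion

Margin maximizing leaky ReLU networks overfit benignly with no lower bound on the dimension in terms of the sample size. Any limiting excess error in fixed dimension vanishes as that dimension grows.

The result has several limitations. It concerns nearly global margin maximizers, and we do not show that gradient descent finds them. The noise is spherical rather than Gaussian. The range $d\lesssim n<d^L$ is not covered, and the proof gives no useful rate in $d$.

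## Appendix A. Preliminaries on spherical harmonics

We write $t^{-\infty}$ for a quantity that is $O(t^{-C})$ for every $C$, and likewise $d^{-\infty}$. Under (3) we have $\ell_0\to\infty$, $d=o(t^2)$, $\log n\le t^{O(1)}$ and $1/n=t^{-\infty}$.

By passing to subsequences, we may assume that either $\ell\le d^{O(1)}$ (the *polynomial case*) or $1/\ell=t^{-\infty}$. We may also assume that either $\log\ell\le d^4$ throughout, so that $t\le d^{O(1)}$, or $\log\ell>d^4$ throughout. Implicit constants may depend on the sequence.

Let $Q_k$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$ with $Q_k(1)=1$. Put $\lambda_k=k(k+d-2)$, $d_k=D(k+1)-D(k)$ and $p_k=\sqrt{d_k}\,Q_k$. Let $Z$ be a coordinate of $z$, with density $g_d$. We use these standard facts (Szegő, 1975; Dai and Xu, 2013).

- $\mathbb E[p_k(w\cdot z)p_j(w'\cdot z)]=\mathbf 1_{j=k}Q_k(w\cdot w')$. Polynomials of degree below $k$ satisfy $\|q\|_\infty\le\sqrt{D(k)}\|q\|_2$.
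- $(1-x^2)Q_k''-(d-1)xQ_k'+\lambda_kQ_k=0$, $\ |Q_k'|\le Q_k'(1)=\lambda_k/(d-1)$, and $Q_k'(0)=kQ_{k-1}(0)$.
- $xp_k=\mathsf a_{k+1}p_{k+1}+\mathsf a_kp_{k-1}$, where $\mathsf a_k^2=\frac{k(k+d-3)}{(2k+d-2)(2k+d-4)}$ increases from $1/d$ to $1/4$.
- $Q_k(\cos\vartheta)=\mathbb E(\cos\vartheta+i\xi\sin\vartheta)^k$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$.
- $\frac{d_k}{d_{k-1}}=\frac{(2k+d-2)(k+d-3)}{(2k+d-4)k}$ and $D(k+1)=\binom{k+d-1}{d-1}+\binom{k+d-2}{d-1}$.

Thus $D(k+1)/D(k)$ lies between $1+\frac{d-1}k$ and $1+\frac{d-1}{k-1}$. Fix a large constant $A$ and choose cutoffs $\ell_\pm$ such that $D_\pm=D(\ell_\pm)$ satisfy
$$nd^{-A-1}\le D_-\le nd^{-A},\qquad nd^A\le D_+\le nd^{A+1}.$$
Since $\ell\log(1+d/\ell)/\log d\to\infty$, we have $\ell_\pm/\ell\to1$ and $D(\lceil\ell/2\rceil)=nd^{-\infty}$. Exponents in factors written $d^{C}$ will not depend on $A$.

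Let $\Lambda=\lambda_{\lceil\ell/2\rceil}/(d-1)$. Considering $\ell\le d$ and $\ell>d$ separately gives $\Lambda^{(d-1)/2}=n\ell_0^{d/2}e^{O(d)}$. As $\mathbb P(1-Z^2\le u)\le u^{(d-1)/2}$, it follows that
$$\mathbb P\big(\Lambda(1-Z^2)\le u\big)\le (u/\ell_0)^{d/2}e^{O(d)}/n\qquad(1\le u\le\ell_0).\tag{4}$$

**Lemma A.1.** Let $\bar Q(x)=\sup_{k\ge\ell/2}|Q_k(x)|$ and $\mathcal C=\{x:\Lambda(1-x^2)\le\sqrt{\ell_0}\}$.

(i) $\bar Q(x)\le\sqrt2|x|^\Lambda+d^{-\infty}$.

(ii) $|Q_k(\cos\vartheta)|\le\frac{C\sqrt d}{(k+1)\sin\vartheta}$ and $|Q_{k+1}(\cos\vartheta)-Q_k(\cos\vartheta)|\le\vartheta$.

(iii) For fixed $C_1$, $\ \mathbb E\big[e^{t^2\bar Q(Z)};\ \bar Q(Z)\ge d^{-C_1},\ Z\notin\mathcal C\big]=d^{-\infty}/n$.

*Proof.* (i) Let $u(\vartheta)=Q_k(\cos\vartheta)$. The function $r=-u'/u$ solves $r'=r^2-(d-2)r\cot\vartheta+\lambda_k$ with $r(0)=0$. It therefore stays in $[0,\sqrt{\lambda_k}]$ up to the angle $\vartheta_*$ with $\tan\vartheta_*=(d-2)/(2\sqrt{\lambda_k})$.

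So $x\ge\cos\vartheta_*$ exceeds all the positive zeros $x_j$ of $Q_k$. Factor $Q_k$ and apply Bernoulli's inequality in the form $\frac{x^2-x_j^2}{1-x_j^2}\le x^{2/(1-x_j^2)}$. This gives $Q_k(x)\le x^{Q_k'(1)}$ for such $x$.

The energy $\lambda_ku^2+u'^2$ decreases on $[0,\pi/2]$. Hence, between $\vartheta_*$ and $\pi/2$,
$$|u|\le\sqrt2\,u(\vartheta_*)\le\sqrt2\Big(1+\frac{(d-2)^2}{4\lambda_k}\Big)^{-\lambda_k/(2(d-1))}.$$
The right side decreases in $k$ and is $O(d^{-k/2})$ for fixed $k$. Parity covers $x<0$.

(ii) Both bounds follow from the integral representation. For the first, integrate by parts in $\xi$, whose density has total variation $O(\sqrt d)$.

(iii) Outside $\mathcal C$ we have $|x|^{\Lambda-2}\le e^{-\sqrt{\ell_0}/4}$. By (i), the event is empty unless $\ell=\ell_0=O(\log^2d)$, in which case $\log n=O(\log^3d)$. On the event, $t^2\bar Q(Z)=o(dZ^2)$ and $Z^2\ge d^{-o(1)}$. The expectation is therefore at most $e^{-\sqrt d}$. ∎

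Write $b=\sin s$, $\ c_k(b)=\mathbb E[|Z-b|\,p_k(Z)]$ and $\kappa_k^2=(k-1)(k+d-1)$.

**Lemma A.2.** For $k\ge2$, the quantity $c_k^2+(\partial_sc_k/\kappa_k)^2$ is nonincreasing in $|s|$. Call its value at zero $\bar c_k^2$. Then
$$c_k=\pm\bar c_k\cos^{d/2}(s)\big[\cos(\kappa_ks+k\pi/2)+O(k^{-1/2})\big]\qquad(|s|\le2/\sqrt d).\tag{5}$$
Moreover $\bar c_{k+1}/\bar c_k=1+O(1/k)$, $\ d^{-C}\le k^2\bar c_k\le d^C$, and $\bar c_j\le C\bar c_kk/j$ for $j\ge k$.

*Proof.* We have $c_k''=2g_dp_k$, and $c_k$ vanishes to high order at $\pm1$. Integrating the equation for $g_dp_k$ twice gives
$$(1-b^2)c_k''+(d-1)bc_k'+\kappa_k^2c_k=0.\tag{6}$$
Equivalently, $\partial_s^2c_k+d\tan s\,\partial_sc_k+\kappa_k^2c_k=0$, which proves the monotonicity.

On $|s|\le2/\sqrt d$, the function $u=c_k\cos^{-d/2}s$ solves $u''+(\kappa_k^2+O(d))u=0$. Variation of constants and parity give (5). They also give the corresponding formula for $\partial_sc_k/\kappa_k$, with $-\sin$ in place of the oscillating cosine.

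Evaluating (6) and its derivative at zero, and using the formulas for $Q_k'(0)$ and $d_k/d_{k-1}$, gives
$$\bar c_k=(1+O(1/k))\,2g_d(0)\,|p_{2\lfloor k/2\rfloor}(0)|/\lambda_k .$$
For odd $k$, $|p_{k+1}(0)/p_{k-1}(0)|=\mathsf a_k/\mathsf a_{k+1}\in[1-1/k,1]$. Telescoping gives $2/\sqrt d\le|p_{2j}(0)|\le1$. The remaining claims follow. ∎

Let $\psi^\pm_\theta$ be $\phi_\theta$ with its components of degree below $\ell_\pm$ removed.

**Lemma A.3.** We have $\tau^2\asymp\ell\bar c_\ell^2$, so $d^{-C}\le\tau\ell^{3/2}\le d^C$. Uniformly in $\theta$:

(i) $\|\psi_\theta^\pm\|_2\le(1+o(1))\tau$, with asymptotic equality when $|s|\le1/d$.

(ii) For $\delta<1$ there is a parameter net of size $ne^{t^2/2}(C/\delta)^{2d}$ that approximates every $\psi^-_\theta$ within $\delta\tau$ in $L^2$ and within $C\delta\sqrt n$ uniformly.

(iii) $\|\psi^-_\theta\|_\infty\le\tau\sqrt n\,t^{-C_0}$ for any prescribed $C_0$, provided $A$ is large enough.

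(iv) $\|\psi^+_\theta\|_6^6\le\tau^6n^2t^{-\infty}$.

*Proof.* (i) Pair consecutive indices in (5). Since $|s|(\kappa_{k+1}-\kappa_k)=O(\ell_0^{-1/2})$,
$$\sum_{k\ge\ell}c_k^2=\big(\tfrac12\cos^ds+o(1)\big)\sum_{k\ge\ell}\bar c_k^2\qquad(|s|\le2/\sqrt d).$$
At $s=0$ this is $\tau^2$. For larger $|s|$, monotonicity gives $c_k^2\le(e^{-2}+o(1))\bar c_k^2$, and $e^{-2}<1/2$. Moving the cutoff to $\ell_\pm$ changes the sums by $o(\ell\bar c_\ell^2)$.

(ii) Use mesh $\delta_1/\sqrt\Lambda$ in $w$ and $\delta_1/(\ell+d)$ in $s$. The component of degree $k\ge\ell_-$ moves by at most $C\bar c_k\min(1,\delta_1k/\ell)$. The squares sum to at most $C\tau^2\delta_1$, so take $\delta_1=\delta^2/C$. The uniform bound follows from $\|q\|_\infty\le\sqrt{D_-}\|q\|_2$.

(iii), (iv) In the polynomial case, $\|\psi_\theta^-\|_\infty\le2+2\sqrt{D_-}$ proves (iii). Also $\|\psi^+_\theta\|_6\le2+2\sum_{k<\ell_+}\|p_k\|_6$. For $k<\ell/2$ use $\|p_k\|_6^6\le d_k^2$. For the other $k$ use
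$$\|p_k\|_6^6\le d_k^2\big(d^{-4C_1}+d_k\,\mathbb P(\bar Q(Z)\ge d^{-C_1})\big).$$
By (4) and Lemma A.1(iii), the probability is $d^{-\infty}/n$ for every $C_1$. This proves (iv).

Now suppose $1/\ell=t^{-\infty}$. Let $j=\ell_\pm$ and $S(x)=\sum_{k<j}c_k(b)p_k(x)$. Both claims follow once we show
$$\|S\|_\infty\le\tau\sqrt{D(j)}\,\ell^{-1/2}.$$
The sequence $d_k/(k+1)^6$ increases, and $d_j\le CdD(j)/j$. Therefore
$$\sum_{k<j}(k+1)^{-3}\sqrt{d_k}\le j^{-2}\sqrt{d_j}\le d^C\tau\sqrt{D(j)}/\ell.\tag{7}$$
There are three cases.

- If $1-|x|\ge\ell^{-1/4}$, apply Lemma A.1(ii) and (7).
- If $1-|x|<\ell^{-1/4}$ and $|x-b|<\ell^{-1/4}$, then $|Z-b|$ is affine outside a cap of measure $(C\ell^{-1/8})^{d-1}$. Thus $\|S\|_\infty\le2+\sqrt{D(j)}\,\ell^{-10}$.
- If $|x-b|\ge\ell^{-1/4}$, let $\tilde c_k$ be the coefficients of $(x-b)|x-b|$. The recurrence gives
$$(x-b)S=\sum_{k<j}\tilde c_kp_k+\mathsf a_j(c_{j-1}p_j-c_jp_{j-1}).$$
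For $k\ge3$ we have $\tilde c_k=2\int_b^1c_k$. Integrating (6) gives
$$(\kappa_k^2-d-1)\int_b^1c_k=(1-b^2)c_k'(b)+(d+1)bc_k(b).$$
Hence $|\tilde c_k|\le d^C(k+1)^{-3}$, and (7) applies again. ∎

Let $\int\cdot\,d\theta$ average over uniform $w$ and uniform $s\in[-1/d,1/d]$. Put $\psi_\theta=\psi_\theta^+/\|\psi_\theta^+\|_2$ and $\rho(\theta,\theta')=P[\psi_\theta\psi_{\theta'}]$. Fix $\eta\in(0,1/10)$ and set
$$t_1=(1-\eta)t,\qquad \Xi(x)=\frac{1}{\sqrt{1-(1-\eta)^2x^2}}\exp\Big(\frac{t_1^2x}{1+(1-\eta)x}\Big).$$

**Lemma A.4.** The covariance operator $\int\psi_\theta\otimes\psi_\theta\,d\theta$, and hence the kernel $\rho$, has norm at most $C/D_+$. Moreover,
$$\sup_\theta\int|\rho|^3\,\Xi(|\rho|)\,d\theta'=\frac{t^{-\infty}}{D_+},\qquad\sup_\theta\int\rho^2\,\Xi(|\rho|)\,d\theta'\le\frac{C}{D_+}.$$

*Proof.* By rotation invariance, the eigenvalue in degree $k\ge\ell_+$ is at most $C\bar c_k^2/(\tau^2d_k)\le C/(\ell d_k)\le C/D_+$. In particular $\int\rho^2d\theta'\le C/D_+$.

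Since $\Xi\le C$ on $[0,t^{-2}]$, it suffices to prove, for each $C_1\ge2$, that
$$\int_{|\rho|\ge t^{-C_1}}\Xi(|\rho|)\,d\theta'=t^{-\infty}/n.\tag{8}$$
We have $|\rho|\le\bar Q(w\cdot w')$. Replacing $\theta'$ by $-\theta'$ if necessary, let $w\cdot w'=\cos\vartheta\ge0$. On the domain of (8), Lemma A.1(ii) gives $\vartheta\le t^{O(1)}/\ell$.

For each $w'$, the admissible biases have probability at most $t^{O(1)}/\ell$. This is trivial in the polynomial case. Otherwise, substitute (5) into $\sum_kc_k(b)c_k(b')Q_k(\cos\vartheta)$ and use $\kappa_k=k+(d-2)/2+O(d^2/k)$. This produces trigonometric sums with frequencies $s-s'$ and $\pi+s+s'$. Their amplitudes $\bar c_k^2Q_k(\cos\vartheta)$ have total variation $O(\tau^2(\vartheta+1/\ell))$. Summation by parts gives
$$|\rho|\le C\frac{\vartheta+1/\ell}{|s-s'|}+C\ell^{-1/2},$$
which proves the bound on the biases.

Note that $\Xi\le Ce^{(1-\eta)t^2/2}$ on $[0,1]$. If $\log\ell>d^4$, the domain of (8) has measure at most $t^{O(d)}\ell^{-d}=e^{-t^2/2+o(t^2)}/n$, and (8) follows. If $\log\ell\le d^4$, split the domain into three parts.

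- The part with $|\rho|\ge\eta$ has measure at most $e^{-t^2/2+o(t^2)}/n$, by Lemma A.1(i), (4) and the bound on the biases.
- The part with $|\rho|<\eta$ and $w\cdot w'\in\mathcal C$ has measure at most $e^{-t^2/5}/n$, by (4) and the bound on the biases. There $\Xi\le Ce^{\eta t^2}$.
- The rest is covered by Lemma A.1(iii). ∎

## Appendix B. Upper bounding the norm of the max-margin network

Assign weight $\sqrt{|w|^2+db^2}$ to the function $|w\cdot z-b|$, and add weights over linear combinations and integrals. For $\Delta\in\mathbb R^n$, let $\mathcal W(\Delta)$ be the least weight of a function taking the values $\Delta_i$ at the points $z_i$. This is a norm.

Let $\varrho_0=1/(8\ell)$ and $\varrho_i=\min\big(\varrho_0,\frac12\min_{j\ne i}|z_i-z_j|\big)$. For fixed $q$,
$$(\varrho_0/\varrho_1)^q\le1+\sum_{j\ge2}\Big(\frac{2\varrho_0}{|z_1-z_j|}\Big)^q\mathbf 1\{|z_1-z_j|\le2\varrho_0\}.\tag{9}$$
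The right side has bounded expectation, because $\mathbb P(|z_1-z_2|\le u)\le u^{d-1}$ and $n\le(4\ell)^{d-1}$.

### B.1 Correcting residuals

**Lemma B.1.** $\mathcal W(\Delta)\le d^C\big(\sum_i\Delta_i^2\varrho_i^{-3}\big)^{1/2}$.

*Proof.* We use the locality of the Radon transform in odd dimensions. Let $d'\in\{d,d+1\}$ be odd, and let $w$ be the projection to $\mathbb R^d$ of a uniform point of $\mathbb S^{d'-1}$. The one-dimensional marginals of $w$ have a polynomial density of degree $d'-3$ on $[-1,1]$.

Let $\chi(u)$ be the multiple of $\int_{-1}^1|x-u|\,\mathsf P(x)\,dx$ with $\chi(0)=1$, where $\mathsf P$ is the Legendre polynomial of degree $d'+1$. Then $\chi$ is even, supported on $[-1,1]$, and orthogonal to polynomials of degree at most $d'-2$. Equation (6) in dimension three and $|\mathsf P(0)|\ge c/\sqrt d$ give $\|\chi''\|_\infty\le d^C$.

Consequently $\mathbb E_w\chi(w\cdot x/\varrho)=0$ whenever $|x|\ge\varrho$. The function
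$$\sum_i\Delta_i\,\mathbb E_w\chi\Big(\frac{w\cdot(z-z_i)}{\varrho_i}\Big)=\frac12\,\mathbb E_w\int_{-2}^2|w\cdot z-b|\sum_i\frac{\Delta_i}{\varrho_i^2}\chi''\Big(\frac{b-w\cdot z_i}{\varrho_i}\Big)db$$
therefore takes the required values. The summands in the density are orthogonal in $(w,b)$. Indeed, the convolution of two profiles has the same vanishing moments and has support radius $\varrho_i+\varrho_j\le|z_i-z_j|$. Cauchy–Schwarz finishes the proof. ∎

When $t$ is not polynomial in $d$, we need to gain a factor $t$ over this bound.

**Lemma B.2.** Suppose $\log\ell>d^4$. Fix the points $z_i$, a scale $\varrho\in[\varrho_0/(2t),\varrho_0]$, and numbers $h_i\in[0,t]$ that vanish unless $\varrho_i\ge\varrho$. For independent uniform signs $\varepsilon_i$,
$$\mathbb E\,\mathcal W((\varepsilon_ih_i)_i)\le\frac{d^C}{t\varrho^{3/2}}\big(|h|+\sqrt n\,t^{-A}\big)+t^{-\infty}\Big(\sum_i\varrho_i^{-3}\Big)^{1/2}.$$

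*Proof.* By Jensen's inequality we may replace the signs by standard Gaussians $g_i$, losing a constant. In this proof only, $\theta=(w,b)$ has $w$ as in Lemma B.1 and $b$ uniform on $[-2,2]$.

Let $\chi_\theta(z)=\chi((w\cdot z-b)/\varrho)$, which has weight at most $d^C/\varrho$. Whenever $h_i\ne0$,
$$\int\chi_\theta(z_i)\chi_\theta(z_j)\,d\theta=c_\chi\varrho\,\mathbf 1_{i=j},\qquad d^{-C}\le c_\chi\le d^C.\tag{10}$$
Put $H_\theta=\sum_ig_ih_i\chi_\theta(z_i)$, $\ V_\theta=\mathbb EH_\theta^2+n\varrho t^{-2A}$ and $t_2^2=\log\ell/(4d)$. Set $G_\theta=H_\theta$ if $|w|<1/t$, an event of probability at most $t^{-2}$. Otherwise set
$$G_\theta=\frac{\sqrt{V_\theta}}{t_2}\sinh\Big(\frac{t_2H_\theta}{\sqrt{V_\theta}}\Big)\exp\Big(-\frac{t_2^2\,\mathbb EH_\theta^2}{2V_\theta}\Big),$$
so that $\mathbb E|G_\theta|\le\sqrt{V_\theta}/t_2$. By (10) and Cauchy–Schwarz, the expected weight of $(c_\chi\varrho)^{-1}\int\chi_\theta G_\theta\,d\theta$ is bounded by the first term in the lemma. With $H$ in place of $G$, this function takes exactly the values $g_ih_i$.

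It remains to bound the error from $G-H$, which vanishes when $|w|<1/t$. Its covariance is at most $\sqrt{V_\theta V_{\theta'}}\,e^{t_2^2}|\hat\rho|^3$ in absolute value, where $\hat\rho=\mathbb E[H_\theta H_{\theta'}]/\sqrt{V_\theta V_{\theta'}}$.

Let $\lesssim$ hide factors $t^{O(d)}=\ell^{o(1/d)}$, and restrict to $|w|,|w'|\ge1/t$. The points with $h_i\ne0$ are $2\varrho$-separated, and $\chi_\theta$ is supported on a slab of width $\lesssim1/\ell$. Comparing volumes gives $\ell^{d-2}\lesssim V_\theta\lesssim\ell^{d-2}$. By (10), $\int\hat\rho^2d\theta'\lesssim\ell^{1-d}$.

Let $\delta=\ell^{-1+1/(2d)}$. Two slabs at angle at least $\delta$ share $\lesssim\ell^{d-3}/\delta$ of the separated points, since the planar marginals of the sphere have density $O(d)$. For these pairs $|\hat\rho|\lesssim\ell^{-1/(2d)}$. The slabs that meet a given one on the sphere at a smaller angle have measure $\lesssim\delta^d$. Hence
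$$\int|\hat\rho|^3d\theta'\lesssim\ell^{1-d-1/(2d)}.$$
By Schur's test and (10), the error at each $z_i$ has variance $\lesssim\ell^{-1/(4d)}=t^{-\infty}$. Lemma B.1 corrects it. ∎

### B.2 Proof of Proposition 4.1

Let $u_i=\hat y_i(1-a_*\beta_i)/\nu$. These variables are bounded, symmetric, of variance one, and independent of the $z_i$. With $a\equiv a_*$, condition (2) reads $\hat y_ie(z_i)\ge\nu|u_i|$.

Use the notation of Lemma A.4. Let $X_i=u_i\psi_\theta(z_i)/\sqrt n$ and $\zeta=t_1+\sqrt{-1}\,\xi$, where $\xi\sim\mathcal N(0,1-\eta)$. Put $m_j=\mathbb E\zeta^j$, which is real, and define
$$G_\pm(\theta)=\mathbb E_\xi\prod_i(1\pm\zeta X_i),\qquad G=\frac{G_+-G_-}2=\sum_{|S|\text{ odd}}m_{|S|}\prod_{i\in S}X_i .$$
For an independent copy $\zeta'$, a Gaussian integral gives $\sum_jm_j^2x^j/j!=\mathbb Ee^{x\zeta\zeta'}=\Xi(x)$. So for fixed $j_0,q$ and $x\in[0,1]$,
$$\sum_{j\ge j_0}m_{j+q}^2\frac{x^j}{j!}\le x^{j_0}\,\Xi^{(j_0+q)}(x)\le t^{O(1)}x^{j_0}\,\Xi(x).\tag{11}$$

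**Step 1: $\mathbb E|G|\le1+o(1)$, uniformly in $\theta$.** We have $n\mathbb EX_1^2=1$. Lemma A.3(iv) and interpolation give $n\mathbb E|X_1|^q=t^{-\infty}$ for $3\le q\le6$.

Values $|\xi|>t^2$ contribute $o(1)$ to $\mathbb E|G_+|$, since $\mathbb E\prod_i|1+\zeta X_i|\le e^{|\zeta|^2/2}$. For $|\xi|\le t^2$, the expansion $|1+\zeta x|=1+t_1x+\xi^2x^2/2+O(|\zeta x|^3)$ gives
$$\mathbb E\prod_i|1+\zeta X_i|=(1+o(1))e^{\xi^2/2}.$$
Consider the event $\Omega=\{|\sum X_i^2-1|+\sum|X_i|^3\le t^{-10}\}$. Under the product law tilted by $\prod_i|1+\zeta X_i|$, it has probability $1-o(1)$ uniformly in $|\xi|\le t^2$, by Markov's and Chebyshev's inequalities. On $\Omega$,
$$\prod_i(1+\zeta X_i)=(1+o(1))\exp\Big(\zeta\sum X_i-\zeta^2/2\Big).$$
The modulus of this exponential is $e^{\xi^2/2}$ times its value at $\xi=0$, and $\mathbb Ee^{\xi^2/2}<\infty$. So $G_+$ is within $o(1)$ in $L^1$ of $\mathbf 1_\Omega\,\mathbb E_\xi e^{\zeta\sum X_i-\zeta^2/2}$. This variable is nonnegative, because the Fourier transform of a Gaussian is positive. Since $\mathbb EG_+=1$ and $G_-$ has the same law as $G_+$, the claim follows.

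**Step 2: removing low degrees.** Let $\Pi$ be the orthogonal projection in $L^2(d\theta)$ onto the functions $\theta\mapsto P[\phi_\theta q]/\|\psi^+_\theta\|_2$, where $q$ has degree below $\ell_+$. Its rank is at most $D_+$. For each $b$, these functions have degree below $\ell_+$ in $w$, so they are orthogonal to $\theta\mapsto\psi_\theta(z)$.

Write $G=t_1\sum X_i+G_3$. By (11), Lemma A.4 and Schur's test, the covariance operator of $G_3$ has norm $t^{-\infty}/D_+$. Therefore $\mathbb E\|\Pi G\|^2=\mathbb E\|\Pi G_3\|^2=o(1)$. Define
$$e_1=\frac{\nu\sqrt n}{t_1}\int\frac{\phi_\theta}{\|\psi_\theta^+\|_2}(G-\Pi G)\,d\theta=\frac{\nu\sqrt n}{t_1}\int\psi_\theta\,G\,d\theta .$$
The first expression has expected weight at most $(1+o(1))N_0/(1-\eta)$. With $k(z,z')=\int\psi_\theta(z)\psi_\theta(z')\,d\theta$, which satisfies $k(z,z)=1$, the second gives
$$\frac{e_1(z_i)}\nu=u_i+\sum_{j\ne i}k(z_i,z_j)u_j+R_i,\qquad R_i=\frac{\sqrt n}{t_1}\int\psi_\theta(z_i)G_3\,d\theta.\tag{12}$$

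**Step 3: the nonlinear error.** Expand
$$G_3=G^{(0)}+(X_1+X_2)G^{(1)}+X_1X_2G^{(2)},$$
where the $G^{(q)}$ are centered and depend only on samples $3,\dots,n$. Their covariances are power series in $\rho$ starting in degrees $3$, $2$ and $1$ respectively.

By (11) and Lemma A.4, the covariance operator of $G^{(0)}$ has norm $t^{-\infty}/D_+$, and the other two have norm at most $t^{O(1)}/D_+$. Hölder's inequality and rotation invariance give
$$\mathbb E[R_1^2\mid z_1,z_2]\le t^{-\infty}+t^{O(1)}\sup_\theta\Big(\frac{\|\psi_\theta\|_4^4}n+\frac{\|\psi_\theta\|_6^6}{n^2}\Big)=t^{-\infty}.$$
By (9) and Lemma B.1, $\mathbb E\mathcal W(R)\le t^{-\infty}\sqrt{n\ell^3}=o(N_0)$.

**Step 4: the linear error.** For a uniformly random set $I\subset\{1,\dots,n\}$, put
$$h_i=\mathbf 1_{i\in I}\Big|\sum_{j\notin I}k(z_i,z_j)u_j\Big| .$$
The middle term of (12) is at most $4\mathbb E_Ih_i$ in absolute value. Adding a function with values $\nu(4\hat y_i\mathbb E_Ih_i-R_i)$ to $e_1$ therefore ensures (2). By convexity, it remains to show that $\mathbb E\mathcal W((\hat y_ih_i)_i)=o(N_0)$.

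We have $|k|\le1$ and $\mathbb E_{z'}k(z,z')^2\le C/D_+$. Rosenthal's inequality gives $\mathbb Eh_i^4+\mathbb Eh_i^8\le Cd^{-A}$. By (9) and Cauchy–Schwarz,
$$\mathbb E\big[(h_i^2+h_i^4)(\varrho_0/\varrho_i)^5\big]\le Cd^{-A/2}.\tag{13}$$
If $\log\ell\le d^4$, Lemma B.1 gives the bound $d^{C-A/4}\sqrt{n\ell^3}$, which is $o(N_0)$ for large $A$.

If $\log\ell>d^4$, use Lemma B.1 only for the indices with $h_i>t$ or $\varrho_i<\varrho_0/t$. By (13), their cost is at most $d^{C-A/4}\sqrt{n\ell^3}/t=o(N_0)$. Group the other indices into classes $2^{-j}\le\varrho_i/\varrho_0<2^{1-j}$. The signs $(\hat y_i)_{i\in I}$ are independent of $h$ and of the points, so Lemma B.2 applies to each class. By (13), class $j$ has $\mathbb E\sum h_i^2\le C2^{-5j}nd^{-A/2}$. The costs again sum to $o(N_0)$.

**Step 5: finite width.** We have $Pe_1=0$, and $P\phi_\theta=(1+o(1))\mathbb E|Z|$ for $|b|\le1/d$. So the positive and negative parts of the representation of $e_1$ have asymptotically equal weight. After the corrections, the larger weight $S$ of the two parts satisfies $\mathbb ES\le(1+o(1))N_0/(2-2\eta)$.

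By Carathéodory's theorem, each part can be replaced by at most $n+1$ terms without changing its sample values or increasing its weight. Rescale the inputs by $1/\sqrt{1-\gamma}$. As $\gamma\ge1/d$, we then have $|w\cdot z-b|=|\langle\tilde w,x\rangle|$ for some $\tilde w$ with $|\tilde w|\le\sqrt{|w|^2+db^2}$. Use $|u|=(\sigma(u)+\sigma(-u))/(1-\alpha)$, and represent $ya_*$ by two neurons of norm $O(\sqrt d)=o(N_0)$.

Each output sign now has at most $2n+3$ neurons, of total norm at most $S'=2S/(1-\alpha)+O(\sqrt d)$. Split them into at most $m$ parallel pieces of norm at most $S'/(m-2n-3)$. The resulting network has $N(W)\le(1+o(1))(1-\alpha)S'$. Letting $\eta\to0$ slowly completes the proof. ∎

## Appendix C. Generalization

Fix $\omega\in(0,1)$, and put $\delta=e^{-16/\omega}$ and $B=2+3/\delta$. These remain constant as $d\to\infty$.

### C.1 A free energy inequality

Let $\mathcal D$ be a finite set of functions of $z$ with $\|\varphi\|_2^2\le\omega/K$ and $\|\varphi\|_\infty\le\iota=o(1)$. Let $\pi$ be a probability distribution on $\mathcal D$. For $J=(\varphi_1,\dots,\varphi_K)\in\mathcal D^K$ write $\pi(J)=\prod\pi(\varphi_j)$, $\ h_J=\sum\varphi_j$ and $\Omega_J=\sum\varphi_j^2$.

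Given functions $g(z)$, $\ r(z,\beta)\in[0,2]$ and $\lambda(z)\in[0,2/\omega]$, define
$$F_J=[g+h_J]_B,\qquad \Delta_J=\mathbf 1_{r>0}\min\big((r-\hat yF_J)_+,4\big),\qquad Y_J=\omega e^{\lambda\Delta_J^2/2},$$
$$T_J=\lambda r\hat yF_J-\tfrac12\cosh(4\iota/\omega)\,P[\lambda^2r^2\Omega_J],\qquad\Gamma_J=P[T_J+\log Y_J].$$
These five quantities are bounded in terms of $\omega$, and $\delta Y_J\le1$.

**Lemma C.1.** For large $n$, with probability at least $1-e^{-c(\omega)n}$,
$$\log\sum_J\pi(J)\exp\big(n\delta\Gamma_J+nP_n[T_J-\delta Y_J]\big)\le5\delta n .$$

*Proof.* Extend the sample to an infinite sequence, and write $T_{J,i},Y_{J,i}$ for the values at sample $i$. We first show that for every $k$,
$$\mathbb E\log\sum_J\pi(J)\exp\Big(\sum_{i\le k}T_{J,i}\Big)\le0.\tag{14}$$
For a uniform sign $\varepsilon$ and weights $q_J\ge0$,
$$\mathbb E\log\sum_Jq_Je^{\varepsilon x_J}=\tfrac12\log\sum_{J,J'}q_Jq_{J'}\cosh(x_J-x_{J'}).$$
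Since $|F_J-F_{J'}|\le|h_J-h_{J'}|$, we may replace $F_J$ by $h_J$ one sample at a time, as in the usual contraction principle. The sum over $J$ then becomes the $K$th power of a sum over $\mathcal D$. That sum has expectation at most one, because $\cosh x\le1+\frac12x^2\cosh x$. Jensen's inequality gives (14).

Next we add samples one at a time, as in the cavity method. Let
$$Z_k=\sum_J\pi(J)\exp\Big(n\delta\Gamma_J+\sum_{i\le k}(T_{J,i}-\delta Y_{J,i})\Big),$$
and let $\langle\cdot\rangle_k$ be the associated Gibbs average. Put $\Phi_k=\mathbb E\log Z_k$, $\ \bar\Gamma_k=\mathbb E\langle\Gamma_J\rangle_k$ and $\bar Y_k=\mathbb E\langle Y_{J,k}\rangle_k$. By (14), Jensen's inequality and exchangeability,
$$\Phi_k\le n\delta(\bar\Gamma_k-\bar Y_k)\qquad(k\ge n).\tag{15}$$
On the other hand,
$$\frac{Z_k}{Z_{k-1}}\langle Y_{J,k}\rangle_k=\big\langle Y_{J,k}e^{T_{J,k}-\delta Y_{J,k}}\big\rangle_{k-1}\ge\exp\big(\langle T_{J,k}+\log Y_{J,k}\rangle_{k-1}-1\big).$$
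Sample $k$ is independent of $\langle\cdot\rangle_{k-1}$. Taking logarithms and expectations gives
$$\Phi_k-\Phi_{k-1}\ge\bar\Gamma_{k-1}-1-\log\bar Y_k.\tag{16}$$

Suppose $k>n$ and $\Phi_k\ge4\delta n$. Then (15) gives $\bar\Gamma_k\ge\bar Y_k+4\ge\log\bar Y_k+5$. By (16), $\Phi_k+\bar\Gamma_k$ exceeds $\Phi_{k-1}+\bar\Gamma_{k-1}$ by at least $4$.

Both $|\bar\Gamma_k|$ and $|\Phi_k-\Phi_{k-1}|$ are bounded by a constant $C_\omega$. If $\Phi_n\ge4\delta n+3C_\omega$, induction would therefore give $\Phi_k\to\infty$, contradicting (15). So $\Phi_n\le4\delta n+3C_\omega$. McDiarmid's inequality for $\log Z_n$ finishes the proof. ∎

### C.2 Encoding a network

Fix $M\in[1/2,2]$. Let $N=MN_0$ and
$$K=\Big\lceil N^2\sup_\theta\|\psi_\theta^-\|_2^2/\omega\Big\rceil=(1+o(1))\frac{M^2\nu^2n}{\omega t^2}.$$
We say that a property holds *mostly* if it fails on a set of $(P+P_n)$-measure $o(1)$. All errors below are uniform in $(a,e)$.

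**Lemma C.2.** There are a deterministic pair $(\mathcal D,\pi)$ as above and a deterministic family of $e^{o(n)}$ triples $(g,\hat a,\hat V)$, with $|\hat a|\le1$, $\hat V\ge0$ and $P\hat V\le1$, such that the following holds with probability $1-o(1)$.

For every affine $a$ and every $e\in\mathcal E(N)$ there are a triple and a probability distribution $\mu\le e^{(1+o(1))t^2/2}\pi$ on $\mathcal D$ such that, with $h=K\mathbb E_\mu\varphi$ and $V=K\mathbb E_\mu\varphi^2/\omega$:

- mostly, $[g+h]_2=[e]_2+o(1)$ and $|\hat a-[a]_1|\le d^{-1/2}$;
- $(P+P_n)|\hat V-V|=o(1)$.

*Proof.* We combine chaining with Maurey's sampling argument.

*Nets.* Put $\eta=1/\log\ell_0$, so that $d\log(1/\eta)=o(t^2)$. Let $\mathcal N_j$ be the net of Lemma A.3(ii) for the functions $\pm\psi_\theta^-$ at accuracy $\eta^{j+1}\tau$. Stop at a level $O(\log n)$ where the uniform error is $o(1/N)$. Link each element of $\mathcal N_j$ to a nearest element of $\mathcal N_{j-1}$. This gives at most $|\mathcal N_j|$ differences at level $j$, each of norm at most $\eta^j\tau$.

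There are $\exp(t^{O(1)})$ net elements and differences $u$ in total. By Lemma A.3(iii) and Bernstein's inequality, with probability $1-o(1)$ they all satisfy
$$P_nu^2\le2Pu^2+\tau^2t^{-C_1},\tag{17}$$
where $C_1$ is as large as we wish.

Let $\mathcal D=\{0\}\cup(N/K)\mathcal N_0$. Give $0$ mass $1/2$ under $\pi$ and spread the rest uniformly. Lemma A.3(iii) allows $\iota=1/t$.

*Decomposition.* Up to a uniform error $o(1)$, the function $e$ is a polynomial $q$ of degree below $\ell_-$, plus $N$ times a subprobability mixture of $\mathcal N_0$, plus $N$ times a subprobability mixture of differences at each level.

Call an element of $\mathcal N_0$ *heavy* if its mass exceeds $1/(\eta K)$. Let $\mu$ keep the masses of the other elements and put the remainder on $0$. Then $\mu/\pi\le2+2|\mathcal N_0|/(\eta K)\le e^{(1+o(1))t^2/2}$. We have $e=q+h+h'+o(1)$, where $h'$ collects the heavy part and the differences.

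*Sampling.* Replace the heavy mixture by the average of $\lceil K/\eta\rceil$ samples, and the mixture at level $j$ by the average of $\lceil\eta K/j^3\rceil$ samples. By (17), the result $\hat h'$ satisfies $\mathbb E(P+P_n)(\hat h'-h')^2=o(1)$.

Also draw $\lceil\eta K\rceil$ samples from $\mu$, and form the empirical versions $\hat h,\hat V$ of $h,V$. Their expected squared errors under $P+P_n$ are $O(1/\eta)$ and $O(\iota^2/\eta)=o(1)$ respectively, and $P\hat V\le1$. Fix a realization for which all three error bounds hold up to a constant.

There are at most $(\mathrm e(1+S/k))^k$ multisets of size $k$ from $S$ elements. So level $j$ has $\exp(O(\eta Kt^2/j^2))$ outcomes, and the sample from $\mu$ has $\exp(O(\eta Kt^2))$. The heavy sample also has $\exp(O(\eta Kt^2))$ outcomes: first choose its support, of size at most $\eta K$, and then the multiplicities. Since $Kt^2=O(n)$, the triple $(\hat h',\hat h,\hat V)$ takes $e^{o(n)}$ values.

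*The polynomial part.* For fixed $\hat h',\hat h$, the class of functions $[q+\hat h'+\hat h]_d$ has pseudo-dimension at most $D_-$. A class of pseudo-dimension $k$ with values in $[0,1]$ has $L^1$ nets of radius $u$ and size $(C/u)^{Ck}$ under every probability measure (Haussler, 1995). Our class thus has an $L^1(P)$ net of radius $1/d$ and size $d^{O(D_-)}=e^{o(n)}$.

By Dudley's entropy bound, the expected supremum of $|(P_n-P)\min(|F-F'|,1)|$ over pairs in the class is $O(d\sqrt{D_-/n})=o(1)$. By McDiarmid's inequality, the suprema are $o(1)$ for all $e^{o(n)}$ classes simultaneously.

Let $F$ be the net element approximating $[q+\hat h'+\hat h]_d$, and set $g=F-\hat h$. Mostly $|\hat h-h|\le d/2$ and
$$g+h=[e+\hat h-h]_d-(\hat h-h)+o(1),$$
which gives $[g+h]_2=[e]_2+o(1)$. The same net argument for the single class $\{[a]_1\}$, of pseudo-dimension at most $d+1$, gives $\hat a$ with $(P+P_n)|\hat a-[a]_1|=O(1/d)$. ∎

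### C.3 Proof of Proposition 4.2

To each triple in Lemma C.2 associate
$$r=(1-\beta\hat a-d^{-1/2})_+,\qquad\lambda=\min(1/\hat V,2)/\omega .$$
Since $\min(1/x,2)\ge2-x$ for $x\ge0$, we have
$$P\lambda\ge1/\omega,\qquad\lambda\omega V\le1+2|V-\hat V|,\qquad\mathbb E_\beta r^2=\nu^2+(\hat a-a_*)^2+o(1).\tag{18}$$
By a union bound, with probability $1-o(1)$ every triple satisfies both Lemma C.1 and $P_n[\lambda r^2]=P[\lambda r^2]+o(1)$.

Suppose that $(a,e)$ satisfies (2) with $e\in\mathcal E(N)$. Take its triple and its measure $\mu$, and let $J\sim\mu^{\otimes K}$. The Gibbs variational inequality and Lemma C.1 give
$$\mathbb E_J\big[\delta\Gamma_J+P_nT_J-\delta P_nY_J\big]\le5\delta+\frac{M^2\nu^2}{2\omega}+o(1).\tag{19}$$
At each $z$, the sampling error $\xi=h_J-h$ is a sum of independent centered terms of size at most $2\iota$, with total variance at most $\omega V$. By (18),
$$\mathbb E_JP[\lambda^2r^2\Omega_J]\le P[\lambda r^2]+o(1).\tag{20}$$
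We now estimate the three terms of (19).

*Training correlation.* At all but $o(n)$ training points, $\lambda\omega V\le1+o(1)$, and $r>0$ implies $\hat ye\ge1-\beta a\ge r$ and hence $\hat y(g+h)\ge r-o(1)$. At such a point with $r>0$,
$$\mathbb E_J[\hat yF_J]\ge r-o(1)-\mathbb E_J(|\xi|-B+2)_+\ge r-o(1)-\frac{\omega V}{B-2}.$$
The exceptional points contribute $o(1)$ by boundedness. With (20) and the choice of $B$,
$$\mathbb E_JP_nT_J\ge\tfrac12P[\lambda r^2]-\delta-o(1).$$

*Training penalty.* At the same points, Chernoff's bound with parameter $\lambda x$ gives $\mathbb P_J(\Delta_J>x)\le e^{-\lambda x^2/2+o(1)}$ for $0\le x\le4$. Integrating gives $\mathbb E_Je^{\lambda\Delta_J^2/2}\le1+8\lambda+o(1)$. Thus $\mathbb E_JP_nY_J\le18$.

*Population term.* For $0<r\le2$, checking the cases $|F|\le r$ and $|F|>r$ shows that
$$\mathbb E_{\hat y}\min\big((r-\hat yF)_+,4\big)^2\ge r^2+\tfrac12\min(F^2,1).$$
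For each $z$ we have $\mathbb P_\beta(r>0)\ge p$. Also $\min(F_J^2,1)\ge\frac12\min((g+h)^2,1)-\xi^2$. The first term of $T_J$ has population mean zero. So (18) and (20) give
$$\mathbb E_J\Gamma_J\ge\tfrac p8P[\lambda\min(e^2,1)]-1-\log(1/\omega).$$

Substitute these three estimates into (19), use (18) to bound $P[\lambda r^2]$ from below, and divide by $\delta\le1$. We obtain
$$\frac p8P\Big[\lambda\big(([a]_1-a_*)^2+\min(e^2,1)\big)\Big]\le25+\log\frac1\omega+\frac{(M^2-1)\nu^2}{2\omega\delta}+o(1).\tag{21}$$

For $M=1-\epsilon$ and small $\omega$, the right side is negative. This proves (a).

For (b), take $M^2=1+2\omega\delta$, so the right side is at most $27+\log(1/\omega)$. Wherever $a\le|e|$, either $[a]_1\le a_*/2$ or $|e|\ge a_*/2$. There the factor multiplying $\lambda$ in (21) is at least $a_*^2/4$. Since $P\hat V\le1$, we have $\lambda\ge\epsilon/(2\omega)$ outside a set of probability $\epsilon/2$. Therefore
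$$P(a\le|e|)\le\frac\epsilon2+\frac{64\,\omega\,(27+\log(1/\omega))}{p\,a_*^2\,\epsilon}.$$
This is at most $\epsilon$ once $\omega=\omega(\epsilon,p)$ is small enough. Setting $\eta_0=M-1$ proves (b). ∎
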